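# Real Zeros and Exact Constrained Path Following of Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a constrained nonlinear system can traverse a geometric path exactly, from rest to rest and without moving backwards. We consider analytic input-affine systems with a vector relative degree. The path is assumed to lift to an analytic curve of steady states in the interior of the constraints, along which $s=0$ is not an invariant zero. We prove that exact traversal in finite time is possible if there is no positive real zero at the first point of the path and no negative real zero at the last. Flatness, minimum phase, hyperbolicity and controllability are not required. For square systems and motions that stay near the steady states with small derivatives, both conditions are also necessary, provided the end tangents of the path excite the real zeros there. In that setting, and with a controllable initial linearization, the optimal path-following cost grows logarithmically in the error weight if there is a positive real zero at the start, and we determine the exact coefficient. Without such a zero the cost stays bounded.

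## I. Introduction

A path-following controller has one resource that a tracking controller lacks: it may choose the timing along the reference. In machining, robotics and load transport, this freedom is spent on accuracy. How much accuracy can it buy? Can a system start from rest, respect its constraints, run through the whole path with no error at all, and then stop?

Faulwasser and Findeisen [1] formulate constrained path following on a finite path with forward motion. They solve it by model predictive path-following control (MPFC), provided that suitable terminal regions and end penalties exist. They also raise the question of *path-followability* conditions, which they leave outside their scope. If the path lies in a flat output space and consists of steady states in the interior of the constraints, a slow timing follows it exactly [2], [3]. With internal dynamics this argument fails, since unstable modes escape and undamped modes keep oscillating.

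Several approaches address internal dynamics. Transverse feedback linearization [4], [5] separates them from the path error. For non-minimum-phase systems and paths generated by exosystems, free timing can make the $L^2$ error arbitrarily small [6], [7]. Bounds on the achievable error of linear plants are given in [8]. Practical convergence is obtained in [9] under a condition linking the path to the stabilizability of the zero dynamics. Stable inversion [10] gives exact tracking for hyperbolic zero dynamics, but in general needs infinite preactuation. Input shaping [11] cancels the residual vibration of linear models, and timings that stop an underactuated mechanism on a prescribed path have been computed numerically [12]. We know of no general existence theorem for exact rest-to-rest path following.

The present paper provides one. It concerns analytic systems with a vector relative degree and analytic curves of interior steady states without a zero at the origin.

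* The path can be followed exactly from rest to rest if there is no positive real zero at its start and no negative real zero at its end (Theorem 1). Non-real zeros may lie anywhere. Between the end points, zeros may cross the imaginary axis and may become real.
* For square systems and gentle motions, a positive real zero that is excited by the initial tangent bounds the progress in terms of the path error (Theorem 2). This gives a converse to Theorem 1.
* If in addition the initial linearization is controllable, the smallest positive real zero, when excited, determines the leading term of the optimal cost for large error weights (Theorem 3). MPFC achieves the corresponding upper bounds with any horizon.

The special role of real zeros is known for monotone step responses of scalar linear plants [13], and is related to Brammer's theorem on positive controls [14] and to undershoot bounds [15]. Along a curved path, however, one monotone timing acts on many modes, some only through high-order terms. The dynamics on the path are never locally controllable, since the path parameter cannot decrease. Our proof uses graded approximations [16]–[18] and the idea of waiting for a mode to rotate, as in [11] and [19]. Its main step is an induction in which rescaled copies of a forward motion cancel one mode at a time. The use of interpolation inequalities in the converse is in the spirit of [20].

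Section II states the problem and Section III the results. Sections IV–VI contain the proofs, and Section VII gives examples.

### Notation

The Euclidean norm is $\|\cdot\|$ and the $L^2(\mathbb R)$ norm is $\|\cdot\|_2$. Analytic means real analytic, and smooth means $\mathcal C^\infty$. We write $t\ll0$ for "all sufficiently negative $t$", and likewise $t\gg0$. The letter $c$ denotes constants that may change from line to line. We fix a smooth $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,-1]$ and $\beta=0$ on $[0,\infty)$.

## II. The Exact Path-following Problem

Consider
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$
with $x\in\mathcal X\subseteq\mathbb R^{n_x}$, $u\in\mathcal U\subseteq\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$ and $n_u\ge n_y$. The path is $p:[\theta_0,\theta_1]\to\mathbb R^{n_y}$, and the path error is $e=h(x)-p(\theta)$.

**Assumption 1 (Steady states along the path).** *The maps $f,g,h$ are analytic. There are analytic maps $x_s:[\theta_0,\theta_1]\to\operatorname{int}\mathcal X$ and $u_s:[\theta_0,\theta_1]\to\operatorname{int}\mathcal U$ with $f(x_s)+g(x_s)u_s=0$ and $h(x_s)=p$.*

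**Assumption 2 (Vector relative degree).** *Near the curve $x_s$, system (1) has a vector relative degree $(r_1,\dots,r_{n_y})$, with a decoupling matrix $D(x)$ of full row rank.*

We put $\hat r=\max_i r_i$. Let $A(\theta),B(\theta),C(\theta)$ be the linearization of (1) at $(x_s(\theta),u_s(\theta))$. The set $\Lambda(\theta)$ of *zeros* at $\theta$ consists of those $s\in\mathbb C$ for which
$$R(\theta,s)=\begin{pmatrix}A(\theta)-sI&B(\theta)\\ C(\theta)&0\end{pmatrix}$$
does not have full row rank.

**Assumption 3 (No zero at the origin).** *For all $\theta\in[\theta_0,\theta_1]$, $0\notin\Lambda(\theta)$.*

This is the usual condition under which all nearby outputs can be held at steady state. With $\inf\emptyset=\infty$, define
$$\lambda_0=\inf\{\lambda>0:\lambda\in\Lambda(\theta_0)\},\qquad \lambda_1=\inf\{\lambda>0:-\lambda\in\Lambda(\theta_1)\}.$$
Only real zeros at the end points enter these numbers.

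A real zero $\lambda\in\Lambda(\theta)$ is *excited* if $R(\theta,\lambda)$ has a real left null vector $(\ell_x^T,\ell_y^T)$ with $\ell_y^Tp'(\theta)\ne0$. If $(A(\theta),B(\theta))$ is controllable, every nonzero left null vector has $\ell_y\neq0$. Then $\lambda$ is excited by all tangents outside a hyperplane, and by all nonzero tangents if $n_y=1$.

A *motion* is a solution $(x,u)$ of (1) on $\mathbb R$ together with a nondecreasing timing $\theta:\mathbb R\to[\theta_0,\theta_1]$. It is *exact* if $e\equiv0$. Put
$$\sigma(t)=\|x(t)-x_s(\theta(t))\|+\|u(t)-u_s(\theta(t))\|.$$
A motion *starts at rest* if $\theta=\theta_0$ and $\sigma=0$ for $t\ll0$. It *ends at rest* if $\theta=\theta_1$ and $\sigma=0$ for $t\gg0$. It is *$(\varepsilon,m)$-gentle* if $\theta$ and $e$ have Lipschitz derivatives of order $m-1$ and, almost everywhere,
$$\sigma\le\varepsilon,\qquad |\theta^{(j)}|\le\varepsilon,\qquad \|e^{(j)}\|\le\varepsilon\qquad(1\le j\le m).$$
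For small $\varepsilon$, gentle motions satisfy the state and input constraints.

**Problem 1 (Exact constrained path following).** *Given $\varepsilon>0$ and $m\in\mathbb N$, find an exact $(\varepsilon,m)$-gentle motion that starts and ends at rest.*

We call the path *exactly followable* if Problem 1 is solvable for all $\varepsilon$ and $m$.

## III. Path Followability and Limits of Performance

### A. Followability Conditions

**Theorem 1 (Exact path following).** *Suppose that Assumptions 1–3 hold. Let $\varepsilon>0$, $m\in\mathbb N$ and $0<\kappa_i<\lambda_i$ for $i=0,1$. Then there is a smooth, exact, $(\varepsilon,m)$-gentle motion such that:*

* *i) $\theta=\theta_0$ for $t\ll0$, and $\theta=\theta_1$ for $t\gg0$;*
* *ii) $\sigma(t)=O(\mathrm e^{\kappa_0t})$ as $t\to-\infty$, and $\sigma(t)=O(\mathrm e^{-\kappa_1t})$ as $t\to\infty$;*
* *iii) it starts at rest if $\lambda_0=\infty$, and it ends at rest if $\lambda_1=\infty$.*

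*In particular, the path is exactly followable if $\lambda_0=\lambda_1=\infty$.*

**Theorem 2 (Obstruction by a real zero).** *Suppose that Assumptions 1–2 hold, that $n_u=n_y$, and that $\lambda>0$ is an excited zero at $\theta_0$. Then there are $\varepsilon,c>0$ such that every $(\varepsilon,2\hat r+1)$-gentle motion that rests at $\theta_0$ for $t\le0$ satisfies*
$$\theta(t)-\theta_0\le c\,\mathrm e^{\lambda t}\,\|e\|_2\qquad(t\ge0).\tag{2}$$

Thus an exact motion of this kind cannot leave the first point of the path. Reversing time and the orientation of the path changes the sign of all zeros, and gives the corresponding statement at $\theta_1$. Together with Theorem 1 this yields the following.

**Corollary 1 (Necessary and sufficient condition).** *Suppose that Assumptions 1–3 hold, that $n_u=n_y$, and that all real zeros at $\theta_0$ and $\theta_1$ are excited. Then the path is exactly followable if and only if $\lambda_0=\lambda_1=\infty$.*

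### B. The Price of Accuracy

Consider a cost of the type used in [1], with error weight $\varrho>0$:
$$J_\varrho=\int_0^\infty \big(\varrho\|e\|^2+(\theta-\theta_1)^2\big)\,dt.\tag{3}$$
Let $V(\varrho)$ be its infimum over the $(\varepsilon,m)$-gentle motions that rest at $\theta_0$ for $t\le0$.

**Theorem 3 (Limit of performance).** *Suppose that Assumptions 1–3 hold.*

* *i) If $\lambda_0=\infty$, then $\sup_\varrho V(\varrho)<\infty$ for all $\varepsilon$ and $m$.*
* *ii) Let $n_u=n_y$, let $(A(\theta_0),B(\theta_0))$ be controllable, and let $\lambda_0<\infty$ be excited. Then, for $m\ge2\hat r+1$ and all sufficiently small $\varepsilon$,*
$$\lim_{\varrho\to\infty}\frac{V(\varrho)}{\ln\varrho}=\frac{(\theta_1-\theta_0)^2}{2\lambda_0}.\tag{4}$$

### C. Consequences for Predictive Control

The MPFC scheme of [1] augments (1) by the timing law
$$\theta^{(r)}=v,\qquad z=(\theta,\dot\theta,\dots,\theta^{(r-1)}).\tag{5}$$
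With sampling period $\delta$, it minimizes the integral of the stage cost in (3) over a horizon $T\ge\delta$, plus an end penalty $E$. The constraints are $x\in\mathcal X$, $u\in\mathcal U$, $v\in\mathcal V$, $\theta\in[\theta_0,\theta_1]$, $\dot\theta\ge0$, and a terminal constraint $(x,z)\in\mathcal E$.

**Corollary 2 (Predictive path following).** *Suppose that Assumptions 1–3 hold, that $r\ge2$, and that $\mathcal X,\mathcal U,\mathcal V$ are compact with $0\in\operatorname{int}\mathcal V$. As in [1], assume that the minima in the scheme are attained. In either case of Theorem 3 there are $\mathcal E$ and $E$ such that, for every $T\ge\delta>0$, the scheme started from rest at $\theta_0$ is recursively feasible and achieves $e\to0$ and $\theta\to\theta_1$. Moreover:*

* *i) In case i), $\mathcal E$, $E$ and a bound on the closed-loop cost are independent of $\varrho$. The constraint $e=0$ may be added to the scheme, which then follows the path exactly.*
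* *ii) In case ii), the closed-loop cost is at most $(1+o(1))(\theta_1-\theta_0)^2\ln\varrho/(2\lambda_0)$ as $\varrho\to\infty$.*

## IV. Geometric Structure of the Problem

### A. Timing Systems

A *timing system* consists of (5) and an equation
$$\dot\eta=q(z,\eta,v,w),\qquad \eta\in\mathbb R^n.\tag{6}$$
Here $w$ is an additional vector input, which may be absent. The map $q$ is affine in $(v,w)$ and analytic near the *rest points* $\gamma(\theta)=((\theta,0,\dots,0),0)$, where $\theta$ ranges over a compact interval. We require $q(\gamma(\theta),0,0)=0$.

The *frozen dynamics* are $\phi_\theta(\eta,w)=q((\theta,0,\dots,0),\eta,0,w)$. Let $F(\theta)$ and $G(\theta)$ be their Jacobians with respect to $\eta$ and $w$ at the origin. The *zeros* of the timing system at $\theta$ are the uncontrollable eigenvalues of $(F(\theta),G(\theta))$.

**Lemma 1 (Transverse normal form).** *Suppose that Assumptions 1–2 hold and $r\ge\hat r$. Near the steady states, system (1), (5) has analytic coordinates $(\xi,z,\eta)$ and inputs $(\nu,v,w)$, where $\xi=(e_i^{(j)})_{j<r_i}$ and $\nu=(e_i^{(r_i)})$. Setting $\xi=0$ and $\nu=0$ gives a timing system with zeros $\Lambda(\theta)$. If $n_u=n_y$, then $w$ is absent.*

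*Proof.* The vector $\xi$ is a function of $(x,z)$, and $\partial_x\xi$ has full row rank [21, Chap. 5]. The vector $\nu$ is affine in $(u,v)$, with $\partial_u\nu=D(x)$. Along the steady states, complete $\partial_x\xi$ and $D$ to invertible matrices by rows $N_1(\theta)$ and $N_2(\theta)$. Continuous completions exist over an interval, so polynomial ones exist by approximation. Put
$$\eta=N_1(\theta)(x-x_s(\theta)),\qquad w=N_2(\theta)(u-u_s(\theta)).$$
The map $(x,z)\mapsto(\xi,z,\eta)$ is a local diffeomorphism along the compact curve of steady states and is injective on it. Hence it is a diffeomorphism near this curve. There the affine map $u\mapsto(\nu,w)$ is invertible, and we obtain (6).

With $z$ frozen, these changes make $R(\theta,s)$ block triangular. One diagonal block belongs to the integrator chains from $\nu$ to $e$ and is invertible for all $s$. The other is $(F(\theta)-sI,\ G(\theta))$. ∎

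Let $Y_0$ be the drift vector field of a timing system, and let $Y_1,Y_2,\dots$ be its input vector fields. Put
$$\mathcal Y=\{\operatorname{ad}_{Y_0}^jY_i: j\ge0,\ i\ge1\}.$$
The system is *accessible* if the Lie algebra generated by $\mathcal Y$ has full rank at every rest point. Since $Y_0$ vanishes there, this is equivalent to full rank of the Lie algebra generated by all the $Y_i$. It is therefore invariant under feedback.

**Lemma 2 (Reduction to an accessible system).** *A timing system with no zero at the origin has an invariant analytic submanifold that contains all rest points and on which it is an accessible timing system. The zeros of the restricted system are zeros of the original one.*

*Proof.* By Nagano's theorem [22], the state space is partitioned into maximal integral manifolds of the Lie algebra generated by the analytic fields $Y_i$. Let $\mathcal L$ be the one through $\gamma(\theta)$. Its tangent space at this point is invariant under the Jacobian of $Y_0$ and contains the input fields. It therefore contains the controllable subspace of the linearization, which projects onto the $z$-space. So $z$ is a submersion on $\mathcal L$ near $\gamma(\theta)$. The kernel $S(\theta)$ of its differential is $F(\theta)$-invariant and contains the range of $G(\theta)$.

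Choose $K$ such that $F(\theta)+G(\theta)K$ is invertible. For $\theta'$ near $\theta$, the field $\phi_{\theta'}(\eta,K\eta)$ is tangent to the local slice $z=(\theta',0,\dots,0)$ of $\mathcal L$. For $\theta'=\theta$ it has a nondegenerate equilibrium in this slice. By the implicit function theorem, it has a nearby equilibrium in each nearby slice. Its only small equilibrium in $\mathbb R^n$ is $\eta=0$. Thus $\gamma$ is locally, and hence globally, an analytic curve in $\mathcal L$.

Choose a polynomial matrix $N(\theta)$ whose restriction to $S(\theta)$ is an isomorphism. As in Lemma 1, $(z,N(\theta)\eta)$ are coordinates on $\mathcal L$ near the rest points. They give an accessible timing system whose frozen linearization is similar to $(F|_S,G)$. The uncontrollable eigenvalues of this pair are among those of $(F,G)$. ∎

### B. Hops

In the rest of this section and in Section V we take $r\ge2$.

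A *hop* from $a$ to $b>a$ is a smooth solution $H=(z,\eta,v,w)$ of a timing system on $\mathbb R$ such that:

* $\dot\theta\ge0$, with $\theta=a$ for $t\ll0$ and $\theta=b$ for $t\gg0$;
* $(\eta,w)$ decays exponentially as $t\to\pm\infty$.

It has *departure rate* $\kappa$ if $(\eta,w)=O(\mathrm e^{\kappa t})$ as $t\to-\infty$, and *arrival rate* $\kappa'$ if $(\eta,w)=O(\mathrm e^{-\kappa't})$ as $t\to\infty$. Its *size* is $\sup_t\|(\dot\theta,\dots,\theta^{(r)},\eta,w)\|$.

A *window* of a solution is a compact time interval on which $\dot\theta>0$ and on which the linearization along the solution is controllable. A hop is *regular* if it has a window.

**Proposition 1 (Existence of regular hops).** *Consider an accessible timing system on $[a,b]$ with no zero at the origin. Let $\kappa,\kappa'>0$ be such that no zero at $a$ lies in $(0,\kappa]$ and no zero at $b$ lies in $[-\kappa',0)$. Then there are regular hops from $a$ to $b$ of arbitrarily small size, with departure rate $\kappa$ and arrival rate $\kappa'$.*

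The proof needs three perturbation lemmas.

**Lemma 3 (Mending).** *Let $W=[s_0,s_1]$ be a window of a smooth solution $H$. Consider a sequence of timing systems converging in $\mathcal C^1$ near $H(W)$ to the given one. Consider also smooth inputs on $W$ converging uniformly to that of $H$, and pairs of states converging to the states of $H$ at $s_0$ and $s_1$. For large index, the inputs can be corrected by elements of $\mathcal C_c^\infty(\operatorname{int}W)$ so that they join these pairs of states. The resulting solutions converge to $H$ uniformly on $W$ and have $W$ as a window.*

*Proof.* By controllability and density, there are finitely many input variations in $\mathcal C_c^\infty(\operatorname{int}W)$ such that the end point has an invertible derivative with respect to their coefficients. The perturbed end-point maps converge in $\mathcal C^1$, so the inverse function theorem gives corrections that tend to zero. Positivity of $\dot\theta$ on $W$ and invertibility of the Gramian are open conditions. ∎

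We call this operation *mending in $W$*.

**Lemma 4 (Persistence of departures).** *Let $(\eta,w)=O(\mathrm e^{\kappa t})$ be a smooth solution of $\dot\eta=\phi_a(\eta,w)$ for $t\ll0$, where $\kappa>0$ is not the real part of an eigenvalue of $F(a)$. Let $\phi^j(t,\eta,w)$ be smooth and vanish at $(\eta,w)=0$. Suppose that $\phi^j(t,\cdot)\to\phi_a$ in $\mathcal C^1$ near the origin, uniformly in $t$. Then, for $t_*\ll0$ and large $j$, the equation $\dot\eta_j=\phi^j(t,\eta_j,w)$ has a solution on $(-\infty,t_*]$ with*
$$\sup_{t\le t_*}\mathrm e^{-\kappa t}\|\eta_j(t)-\eta(t)\|\to0.$$

**Lemma 5 (Concatenation).** *Let $H_1$ be a hop from $a$ to $b$ and $H_2$ a hop from $b$ to $b'$, with windows $W_1$ and $W_2$. For all large $\tau$ there is a regular hop $H_\tau$ from $a$ to $b'$ that equals $H_1$ before $W_1$ and equals $H_2(\cdot-\tau)$ after $W_2+\tau$. Its difference from the function equal to $H_1$ for $t<\tau/2$ and to $H_2(\cdot-\tau)$ for $t\ge\tau/2$ tends to zero in $L^1$ and in $L^\infty$ as $\tau\to\infty$.*

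Lemmas 4 and 5 are proved in the Appendix. Neither requires hyperbolicity.

## V. Construction of Exact Motions

### A. The Homogeneous Model

Give the variables $z,v,w$ weight one, and give each $\eta_i$ an integer weight $k_i\ge1$. The dilation $\Delta_\alpha$, $\alpha>0$, multiplies each variable of weight $l$ by $\alpha^l$. Time is not rescaled. We write $\eta^{[l]}$ for the components of $\eta$ of weight $l$.

**Lemma 6 (Homogeneous model).** *Consider an accessible timing system with $F(0)$ invertible. Near $\gamma(0)$ there is an analytic change of coordinates that fixes $z$ and the rest points, and there are weights $k_i$, with the following property. As $\alpha\to0$, the functions $q_i^\alpha=\alpha^{-k_i}q_i\circ\Delta_\alpha$ converge, with all derivatives and locally uniformly, to the right-hand side of a timing system*
$$\dot\eta^{[l]}=F_l\,\eta^{[l]}+\psi_l\big(z,v,w,\eta^{[1]},\dots,\eta^{[l-1]}\big).\tag{7}$$
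*Here $\psi_l$ is a polynomial that is homogeneous of weighted degree $l$ and vanishes at the rest points. The eigenvalues of the blocks $F_l$ are those of $F(0)$. The family $\mathcal Y$ of the model (5), (7) has full Lie rank at every point.*

*Proof.* **Step 1 (Privileged coordinates).** We use the following facts from [18, Secs. 4–5]. Let finitely many analytic vector fields have full Lie rank at $0$. The *order* of a function is the least number of derivatives along these fields needed to obtain a nonzero value at $0$.

* There are analytic coordinates with positive integer weights, called privileged, in which the order of every analytic function is the lowest weighted degree in its Taylor series.
* As coordinates of weight one, we may take any functions vanishing at $0$ whose differentials form a basis of the dual of the span of the fields at $0$.
* In any privileged coordinates, the homogeneous parts of degree $-1$ of the fields have full Lie rank at every point.

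These facts apply to $\mathcal Y$ at $\gamma(0)$. Indeed, the ring of analytic germs is Noetherian, so a finite subfamily generates the same module and defines the same orders. The span of $\mathcal Y$ at $\gamma(0)$ is the controllable subspace of the linearization. So $z_1,\dots,z_r$ can be taken among the coordinates of weight one. We call the remaining coordinates $\eta$ again.

**Step 2 (The drift does not lower the order).** Let $\varphi$ have order at least $l$, and let $X_1,\dots,X_j\in\mathcal Y$ with $j<l$. Then
$$X_1\cdots X_jY_0\varphi=Y_0X_1\cdots X_j\varphi-\sum_{i=1}^jX_1\cdots[Y_0,X_i]\cdots X_j\varphi .$$
The right side vanishes at $\gamma(0)$, because $Y_0$ vanishes there and $[Y_0,X_i]\in\mathcal Y$. The input fields lower the order by at most one. Hence $q_i$ contains only monomials of weighted degree at least $k_i$. In particular, $F(0)$ is block triangular in these coordinates, with diagonal blocks $F_l$.

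**Step 3 (The rest points).** In the new coordinates the rest points form a curve $\eta=\eta_s(\theta)$. We show by induction on $l$ that $\eta_{s,i}=O(\theta^{\min(k_i,l)})$ for all $i$. This is clear for $l=1$.

Assume it for $l$, and insert the rest points into the equations $q_i=0$ with $k_i>l$. Every nonlinear monomial is then $O(\theta^{l+1})$. The linear monomials involve only coordinates of weight greater than $l$. Their coefficient matrix is invertible, since $F(0)$ is block triangular and invertible. This gives the claim for $l+1$.

Thus $\eta_{s,i}=O(\theta^{k_i})$. Replacing $\eta$ by $\eta-\eta_s(\theta)$ therefore preserves weighted orders, and it returns the rest points to $\eta=0$.

**Step 4 (The limit).** By Step 2, $q_i^\alpha$ tends to the part of $q_i$ of weighted degree $k_i$. This has the form (7) and vanishes at the rest points. Its drift is the part of $Y_0$ of degree $0$, and its input fields are the parts of the $Y_i$, $i\ge1$, of degree $-1$. So its family $\mathcal Y$ consists of the parts of degree $-1$ of the original family, which have full Lie rank. ∎

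### B. Cancelling One Mode

**Lemma 7 (A hop of the model).** *Let $n\ge1$, and suppose that Proposition 1 holds whenever $\dim\eta<n$. Consider a model as in Lemma 6 with $\dim\eta=n$. Let $\kappa>0$, and suppose that no eigenvalue of the blocks $F_l$ lies in the real interval $[0,\kappa]$ or has real part $\kappa$. Then the model has a regular hop from $0$ to $1$ with departure rate $\kappa$.*

*Proof.* **Step 1 (Splitting off a mode).** Let $k$ be the largest weight of a component of $\eta$. Choose a minimal nonzero invariant subspace of $F_k$, and identify it with $\mathbb R$ or $\mathbb C$. In adapted linear coordinates $\eta=(\eta',\zeta)$, the model reads
$$\dot\eta'=q'(z,\eta',v,w),\qquad \dot\zeta=\lambda\zeta+\psi(z,\eta',v,w).\tag{8}$$
Here $\lambda$ is an eigenvalue of $F_k$. The polynomial $\psi$ is homogeneous of degree $k$ and vanishes at the rest points.

Call the timing system $q'$ the *base*. It is accessible, and dilations map its solutions to solutions. By the triangular form (7), its zeros at every $\theta$ are eigenvalues of the blocks $F_l$. By hypothesis, it therefore has regular hops with departure rate $\kappa$ between any two points $a<b$. A *lift* of a base solution is obtained by adjoining any solution $\zeta$ of the second equation in (8). All lifts have the same linearization.

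**Step 2 (A window for the lifts).** We show that a regular base hop can be changed on a compact time interval so that its lifts have a window.

Take a compact interval $W$, immediately before a window of the base hop, on which $\dot\theta>0$. Fix the state of a lift at the start of $W$. Solutions of the cascade (7) exist for all integrable inputs. We use Sontag's theorem [23]: for an analytic system whose family $\mathcal Y$ has full Lie rank everywhere, the linearization along the trajectory of a generic smooth input is controllable.

The determinant of the Gramian on $W$ is thus nonzero for some input. It is continuous with respect to the input in $L^1$. Hence it is nonzero for the given input plus some $\omega\in\mathcal C_c^\infty(\operatorname{int}W)$. If $\omega$ is replaced by $s\omega$, the determinant is analytic in $s\in\mathbb R$, so it is nonzero for arbitrarily small $s$. Take such an $s$ and mend the base solution in its original window. The lifts of the new hop have the window $W$, which is then also a window of the base hop.

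**Step 3 (Reduction to one moment).** For a base hop $H$ with departure rate $\kappa$, consider
$$\zeta^-(t)=\int_{-\infty}^t\mathrm e^{\lambda(t-s)}\psi(H(s))\,ds,\qquad \zeta^+(t)=-\int_t^\infty\mathrm e^{\lambda(t-s)}\psi(H(s))\,ds .$$
Take $H$ from $0$ to $1$ as in Step 2. If $\operatorname{Re}\lambda<0$, then $(H,\zeta^-)$ is the required hop. If $\operatorname{Re}\lambda>\kappa$, then $(H,\zeta^+)$ is.

It remains to treat $0\le\operatorname{Re}\lambda<\kappa$, and then $\lambda$ is not real by hypothesis. Now $\zeta^-=O(\mathrm e^{\kappa t})$ as $t\to-\infty$, while $\zeta^+$ decays exponentially as $t\to\infty$. Moreover,
$$\zeta^-(t)-\zeta^+(t)=\mathrm e^{\lambda t}M(H),\qquad M(H)=\int_{\mathbb R}\mathrm e^{-\lambda s}\psi(H(s))\,ds .$$
By homogeneity, the moment $M$ satisfies
$$M\big(\Delta_\alpha H(\cdot+\tau)\big)=\alpha^k\mathrm e^{\lambda\tau}M(H).\tag{9}$$

In Steps 4 and 5 we construct a base hop $H$ whose lifts have a window $W=[s_0,s_1]$, and base hops $H_j$ from $0$ to $1$ with departure rate $\kappa$, such that
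$$H_j=H\ \text{ after }W,\qquad H_j\to H\ \text{ uniformly on }W,\qquad M(H_j)\to0.\tag{10}$$
This suffices. Use the lift $(H_j,\zeta_j^-)$ before $W$ and the lift $(H_j,\zeta_j^+)$ after $W$. By (10), both converge on $W$ to $(H,\zeta^+)$. For large $j$, mending in $W$ in the full model joins them to the required hop.

**Step 4 (Unstable oscillatory mode).** Let $\operatorname{Re}\lambda>0$, and take $H$ from $0$ to $1$ as in Step 2. We send a small copy of $H$ ahead of it. Put
$$\tau_j=\frac{(2j+1)\pi}{|\operatorname{Im}\lambda|},\qquad \alpha_j^k=\mathrm e^{-\tau_j\operatorname{Re}\lambda},\qquad S_j=\Delta_{\alpha_j}H(\cdot+\tau_j).$$
Then $M(S_j)=-M(H)$ by (9), and all components of $S_j$ tend to zero uniformly on $\mathbb R$.

Apply Lemma 4 to the departure of $H$, with
$$\phi^j(t,\eta',w)=q'\big(S_j(t)+(0,\eta',0,w)\big)-q'\big(S_j(t)\big).$$
Adding $S_j$ and continuing up to $s_0$, we obtain a base solution $H_j$ whose timing and inputs are the sums of those of $S_j$ and $H$. It satisfies
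$$H_j(t)=S_j(t)+H(t)+o(1)\,\mathrm e^{\kappa t}\qquad\text{uniformly for }t\le s_0.$$
Its timing is nondecreasing, and it departs at rate $\kappa$. Inside $W$, cut off the input of $S_j$ smoothly. Set $H_j=H$ after $W$, and mend in $W$.

We have $\psi(S+H)-\psi(S)-\psi(H)=O(\|S\|\,\|H\|)$ on bounded sets, and $H(t)=O(\mathrm e^{\kappa t})$. Therefore, uniformly on $\mathbb R$,
$$\psi(H_j)=\psi(S_j)+\psi(H)+o(1)\min(\mathrm e^{\kappa t},1).$$
Since $0<\operatorname{Re}\lambda<\kappa$, this gives $M(H_j)=M(S_j)+M(H)+o(1)\to0$.

**Step 5 (Undamped mode).** Let $\operatorname{Re}\lambda=0$. Time shifts now preserve $|M|$. By the $L^1$ statement of Lemma 5, the concatenation of regular base hops $H'$ and $H''$ has the moment
$$M(H')+\mathrm e^{-\lambda\tau}M(H'')+o(1)\qquad(\tau\to\infty).$$
Every phase $\mathrm e^{-\lambda\tau}$ occurs for arbitrarily large $\tau$. So we can add or subtract the moduli of two moments, up to an arbitrarily small error.

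Put $\alpha=2^{-1/k}$. Let $H$ be a base hop from $\alpha$ to $1$ as in Step 2. Let $H^0$ be a regular base hop from $0$ to $1$ with departure rate $\kappa$. Concatenate
$$\Delta_{\alpha^j}H^0,\quad\Delta_{\alpha^{j-1}}H,\quad\dots,\quad\Delta_{\alpha^2}H,\quad\Delta_\alpha H$$
with aligned phases. This gives a regular hop from $0$ to $\alpha$ with departure rate $\kappa$. Up to an error that we make smaller than $1/j$, its moment has modulus
$$2^{-j}|M(H^0)|+\big(2^{-(j-1)}+\dots+2^{-1}\big)|M(H)|,$$
which tends to $|M(H)|$. Append $H$ with the opposite phase, using its window $W$ and a sufficiently long delay. Shift time so that this last hop returns to its original position. The resulting hops $H_j$ satisfy (10). ∎

### C. From the Model to the Path

*Proof of Proposition 1.* We use induction on $n=\dim\eta$. For $n=0$, any sufficiently slow smooth monotone step is a regular hop of small size. Let $n\ge1$.

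**Step 1 (Short hops leaving a point).** Translate $a$ to $0$. Apply a feedback $w=K\eta+\tilde w$ that moves the controllable eigenvalues of $(F(0),G(0))$ to $-1$. Then $F(0)$ has no eigenvalue in $[0,\kappa]$. After increasing $\kappa$ slightly, this remains true and no eigenvalue has real part $\kappa$. Pass to the coordinates of Lemma 6. These changes preserve hops, rates, windows and smallness.

By Lemma 7, the model has a regular hop $H$ from $0$ to $1$ with departure rate $\kappa$. The systems $q^\alpha$ converge to the model and have the same rest points. For small $\alpha$, Lemma 4 gives a solution of $q^\alpha$ close to the departure of $H$, with rate $\kappa$. In reversed time and with a small rate, it also gives a solution close to the arrival of $H$. Continue both to the window of $H$, using the inputs of $H$, and mend.

This yields uniformly bounded regular hops of $q^\alpha$ from $0$ to $1$. Applying $\Delta_\alpha$, we obtain, for *every* sufficiently small $\alpha>0$, a regular hop of the given system from $a$ to $a+\alpha$. It has size $O(\alpha)$ and departure rate $\kappa$. The same argument applies at every $\theta\in[a,b)$, with a sufficiently small rate.

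**Step 2 (Short hops reaching a point).** The substitution $(t,\theta)\mapsto(-t,-\theta)$ gives an accessible timing system of the same dimension, with zeros of opposite sign. Hence, for every $\theta\in(a,b]$ and every sufficiently small $\alpha$, there is a regular hop from $\theta-\alpha$ to $\theta$ of size $O(\alpha)$. For $\theta=b$ it can be chosen with arrival rate $\kappa'$.

**Step 3 (Chaining).** Fix a bound on the size. Choose a first hop from $a$ to some $a'$ and a last hop from some $b'>a'$ to $b$, with the required rates and with sizes below the bound. For each $\theta\in[a',b']$, Steps 1 and 2 give a radius within which hops below the bound leave and reach $\theta$. By Cousin's lemma, $[a',b']$ has a finite partition in which every interval contains a point whose radius covers that interval. Split each interval at this point, and concatenate the corresponding hops by Lemma 5. ∎

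*Proof of Theorem 1.* Take $r\ge\max(2,\hat r,m)$. Apply Lemmas 1 and 2, and then Proposition 1 on $[\theta_0,\theta_1]$. A hop defines a smooth exact motion with $\sigma\le c\|(\dot\theta,\dots,\theta^{(r)},\eta,w)\|$. This proves gentleness, i) and ii).

Let $\lambda_0=\infty$. In the accessible timing system, put $K_0=\|F(\theta_0)\|+1$, and choose a departure rate $\kappa>\max(K_0,\kappa_0)$. Choose $t_*\ll0$ so that, for $t\le t_*$, the hop stays well inside a neighborhood on which $\phi_{\theta_0}$ is $K_0$-Lipschitz in $\eta$.

Replace $w(t)$ by $(1-\beta(t+j))w(t)$, and let $\eta_j$ be the solution that vanishes for $t\le-j-1$. Then $\|\eta_j(-j)-\eta(-j)\|=O(\mathrm e^{-\kappa j})$. Gronwall's inequality gives
$$\sup_{t\le t_*}\|\eta_j(t)-\eta(t)\|=O\big(\mathrm e^{-(\kappa-K_0)j}\big)\to0 .$$
Continue $\eta_j$ to the window and mend. The new hop starts at rest, has nearly the same size, and is unchanged after the window. If $\lambda_1=\infty$, treat the arrival in the same way. ∎

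**Remark 1 (Piecewise analytic paths).** Suppose that Assumptions 1–3 hold on each piece of a continuous, piecewise analytic curve of steady states, and that $\lambda_0=\lambda_1=\infty$. If there is no real zero at the knots, the rest-to-rest motions of the pieces can be joined. This covers splines and paths with corners.

## VI. Limits of Performance

*Proof of Theorem 2.* Translate so that $\theta_0$, $x_s(\theta_0)$, $u_s(\theta_0)$ and $p(\theta_0)$ vanish. Put $m=2\hat r+1$.

**Step 1 (Normalization).** If the theorem is false, there is a sequence $\varepsilon\to0$ of $(\varepsilon,m)$-gentle motions that violate (2) with $c=1/\varepsilon$. All limits below refer to this sequence, and all constants are uniform along it.

Put $I=\int\mathrm e^{-\lambda t}\dot\theta\,dt$. Since $\dot\theta\ge0$, we have $\theta(t)\le I\mathrm e^{\lambda t}$. Therefore $\|e\|_2<\varepsilon I$ and $0<I\le\varepsilon/\lambda$. Write $I=\mathrm e^{-\lambda\tau}$, and shift time so that the motion rests for $t\le-\tau$. Then
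$$\int_{\mathbb R}\mathrm e^{-\lambda t}\dot\theta\,dt=1,\qquad \theta(t)\le\mathrm e^{\lambda t},\qquad \|e\|_2\le\varepsilon\,\mathrm e^{-\lambda\tau}.\tag{11}$$
For every $s>0$ we have $\theta(0)\le\mathrm e^{-\lambda s}+s\varepsilon$, so $\theta(0)\to0$. By gentleness, $x$, $u$ and $\theta$ tend to zero uniformly on $t\le0$. Integration by parts gives
$$\lambda\int_{-\tau}^0\mathrm e^{-\lambda t}\theta\,dt=1-\theta(0)-\int_0^\infty\mathrm e^{-\lambda t}\dot\theta\,dt\ \to\ 1.\tag{12}$$

**Step 2 (An exponential bound).** We use the Landau–Kolmogorov inequality on $(-\infty,t]$ and the Gagliardo–Nirenberg inequality on $\mathbb R$. For $0\le j\le\hat r$ they give
$$|\theta^{(j)}(t)|\le c\,\theta(t)^{1-j/m}\|\theta^{(m)}\|_\infty^{j/m},\qquad \|e^{(j)}\|_\infty\le c\,\|e\|_2^{a_j}\|e^{(m)}\|_\infty^{1-a_j},$$
where $a_j=(m-j)/(m+\frac12)$. Both $1-j/m$ and $a_j$ are at least $a_{\hat r}$, and $a_{\hat r}>\frac12$.

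Use Lemma 1 with $r=\hat r$. Choose $\mu\in(\lambda/2,\lambda a_{\hat r})$ that is not the real part of an eigenvalue of $F=F(0)$. Since $e=0$ before $-\tau$, (11) implies
$$\|(z,v,\xi,\nu)(t)\|\le c\,\mathrm e^{\mu t}\qquad(t\le0).$$
There is no input $w$. So, for $t\le0$,
$$\|\dot\eta-F\eta\|\le c\,\mathrm e^{\mu t}+o(1)\|\eta\|.$$
Integrate the modes of $F$ with real part below $\mu$ forward from $\eta(-\tau)=0$. Integrate the other modes backward from $\eta(0)=o(1)$. For the finite number $N=\sup_{t\le0}\mathrm e^{-\mu t}\|\eta(t)\|$, this gives $N\le c+o(1)N$. Consequently,
$$\theta+\|x\|+\|u\|\le c\,\mathrm e^{\mu t}\qquad(t\le0).\tag{13}$$

**Step 3 (The zero direction).** The left null vector satisfies $\ell_x^TA=\lambda\ell_x^T-\ell_y^TC$ and $\ell_x^TB=0$. Hence
$$\frac{d}{dt}\ell_x^Tx=\lambda\ell_x^Tx-\ell_y^Tp'(0)\,\theta-\ell_y^Te+O(\theta^2+\|x\|^2+\|u\|^2).$$
Multiply by $\mathrm e^{-\lambda t}$ and integrate over $[-\tau,0]$. The boundary term $\ell_x^Tx(0)$ tends to zero. The term with $e$ is $O(\mathrm e^{\lambda\tau}\|e\|_2)=O(\varepsilon)$. The quadratic term tends to zero by dominated convergence, using (13) and $2\mu>\lambda$. Now (12) gives $\ell_y^Tp'(0)=0$, a contradiction. ∎

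*Proof of Theorem 3.* Part i) follows from a time shift of the motion in Theorem 1. For ii), put $L=\theta_1-\theta_0$.

**Step 1 (Upper bound).** Fix $0<\kappa<\lambda_0$, and take an exact $(\varepsilon/2,m)$-gentle motion from Theorem 1 with $\kappa_0=\kappa$. Translate so that $u_s(\theta_0)=0$. For $t\ll0$, the input is an analytic function of $\eta$, and $\eta$ solves an autonomous equation. So $u$ and each of its derivatives are $O(\mathrm e^{\kappa t})$.

For large $\tau$, keep the system at rest until $-\tau-1$. On $[-\tau-1,-\tau]$, keep $\theta=\theta_0$ and apply $(1-\beta(t+\tau))u(t)$ plus a correction. The initial linearization is controllable. By the inverse function theorem, a correction of size $O(\mathrm e^{-\kappa\tau})$ reaches $x(-\tau)$. It can be taken from a fixed finite-dimensional space of compactly supported smooth functions, shifted to this interval. From time $-\tau$ on, follow the exact motion.

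The error is supported in a unit interval and is $O(\mathrm e^{-\kappa\tau})$, together with its first $m$ derivatives. The new motion is therefore $(\varepsilon,m)$-gentle for large $\tau$. After a time shift,
$$J_\varrho\le c\,\varrho\,\mathrm e^{-2\kappa\tau}+L^2\tau+c.$$
Choose $\tau=\ln\varrho/(2\kappa)$. Since $\kappa<\lambda_0$ is arbitrary, $\limsup V(\varrho)/\ln\varrho\le L^2/(2\lambda_0)$.

**Step 2 (Lower bound).** By Step 1, it suffices to consider motions with $\|e\|_2^2\le c\ln\varrho/\varrho$. Fix $0<a<1$. By (2), $\theta(t)-\theta_0$ tends to zero as $\varrho\to\infty$, uniformly for $t\le a\ln\varrho/(2\lambda_0)$. Hence
$$J_\varrho\ge(L-o(1))^2\,\frac{a\ln\varrho}{2\lambda_0}.$$
Letting $a\to1$ proves (4). ∎

*Proof of Corollary 2.* Take the motion used for the upper bound in Theorem 3, with $m\ge r$ and $\varepsilon$ small. It satisfies all constraints of the scheme. Its augmented state $\chi(t)=(x,z)(t)$ has a limit $\chi(\infty)$. Let $c_\varrho(t)$ be its stage cost, and define
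$$\mathcal E=\{\chi(s):0\le s\le\infty\},\qquad E(\bar\chi)=\min\Big\{\int_s^\infty c_\varrho\,dt:\ \chi(s)=\bar\chi\Big\}.$$
The set $\mathcal E$ is compact. From $\bar\chi\in\mathcal E$, continue along the motion from a minimizing $s$. This stays in $\mathcal E$ and gives
$$E(\chi(s+\delta))+\int_s^{s+\delta}c_\varrho\,dt\le E(\bar\chi).$$
Append this continuation to the previous optimal prediction, as in [1]. This shows recursive feasibility, and it shows that the optimal value decreases in each period by at least the cost incurred. The motion itself is feasible at the first sampling instant. So the closed-loop cost is at most the cost of that motion.

The closed-loop cost is finite and $\theta$ is monotone, so $\theta\to\theta_1$. Boundedness of $\theta$ and $v$ bounds $\dot\theta$, and compactness of the constraints then bounds $\dot e$. Barbalat's lemma gives $e\to0$. In case i) the motion is exact and independent of $\varrho$, so the argument is unaffected by the constraint $e=0$. ∎

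## VII. Examples

### A. Gantry Crane

A trolley with position $y\in\mathbb R^2$ and acceleration $\ddot y=u$ carries a spherical pendulum of natural frequency $\omega_0$. The relative degree is $(2,2)$. At the hanging position the zeros are $\pm\mathrm i\omega_0$, each with geometric multiplicity two.

The trolley position is not a flat output, and the zero dynamics are not hyperbolic. The linearized timing system has only one input, so it is uncontrollable at every rest point. Nevertheless, by Theorem 1 and Remark 1, the full nonlinear model can traverse every piecewise analytic trolley path exactly, in finite time and with no residual swing. Any positive bounds on acceleration and swing angle can be met.

At the upright position the zeros are $\pm\omega_0$. The linearization is controllable, and by rotational symmetry every nonzero tangent excites both zeros. No regular analytic path is then exactly followable, and for sufficiently gentle motions $V(\varrho)\sim(\theta_1-\theta_0)^2\ln\varrho/(2\omega_0)$.

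### B. Unstable Zeros That Become Real

Consider
$$\dot y=u\in\mathbb R^2,\qquad \dot\eta=\begin{pmatrix}1&1\\y_1&1\end{pmatrix}\eta+\begin{pmatrix}0\\1\end{pmatrix}u_2,\qquad p(\theta)=(\theta,\varphi(\theta)),\quad|\theta|\le\tfrac12.$$
The zeros $1\pm\sqrt\theta$ are unstable along the whole path and real on its second half. Still, $\lambda_0=\lambda_1=\infty$, so the path is exactly followable for every analytic $\varphi$.

Analyticity cannot be replaced by smoothness. Let $\varphi$ be smooth, with $\varphi=0$ for $\theta\le0$ and $\varphi'>0$ for $\theta>0$. Along an exact motion from rest, $\eta=0$ until $\theta$ passes $0$. After that, $\eta$ stays in the nonnegative quadrant and $\dot\eta_2\ge\eta_2+u_2$, where $u_2\ge0$ is not identically zero. So $\eta$ is unbounded for every timing that passes $\theta=0$.

### C. A Zero at the Origin

Assumption 3 cannot be dropped either. For $\dot y=u$, $\dot\eta=y\eta+u$ and $p(\theta)=\theta$ on $[-1,1]$, we have $\Lambda(\theta)=\{\theta\}$ and thus $\lambda_0=\lambda_1=\infty$. Along an exact motion from rest, $\eta$ is positive as soon as the system has moved. It grows without bound once $\theta>0$.

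## VIII. Conclusions

Under Assumptions 1–3, forward timing suffices for exact rest-to-rest path following whenever there is no positive real zero at the start and no negative real zero at the end. For square systems, gentle motions and excited zeros, these conditions are sharp. With a controllable initial linearization, the smallest positive real zero also fixes the asymptotic price of accuracy.

The construction gives no explicit bound on the traversal time, and the terminal regions of Corollary 2 are curves without a robustness margin. The converse does not address fast motions, redundant inputs, or end tangents that fail to excite a real zero.

## Appendix: Proofs of Lemmas 4 and 5

Both proofs use the same Lyapunov–Perron argument. On a time interval, consider the norm $\|d\|_\omega=\sup_t\|d(t)\|/\omega(t)$, with a weight $0<\omega\le1$. Suppose that $d/dt-F$ has a right inverse $\mathcal G$ of norm at most $c_0$. Let $\tilde\eta$ be an approximate solution of $\dot\eta=\Phi(t,\eta)$, with residual $\mathrm{res}=\Phi(t,\tilde\eta)-\dot{\tilde\eta}$. Suppose that $\|\partial_\eta\Phi-F\|\le1/(2c_0)$ within a fixed distance of $\tilde\eta(t)$. If $\|\mathrm{res}\|_\omega$ is small, then
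$$d\mapsto\mathcal G\big(\Phi(t,\tilde\eta+d)-\Phi(t,\tilde\eta)-Fd+\mathrm{res}\big)$$
is a contraction of the ball of radius $2c_0\|\mathrm{res}\|_\omega$. So there is an exact solution $\tilde\eta+d$ with
$$\|d\|_\omega\le2c_0\|\mathrm{res}\|_\omega.\tag{14}$$

*Proof of Lemma 4.* On $(-\infty,t_*]$, take $\omega(t)=\mathrm e^{\kappa(t-t_*)}$ and $F=F(a)$. Define $\mathcal G$ by integrating the modes with real part below $\kappa$ from $-\infty$, and the other modes backward from $t_*$. Its norm is independent of $t_*$. Take $\tilde\eta=\eta$ and $\Phi=\phi^j(t,\cdot,w(t))$. The derivative condition holds for $t_*\ll0$ and large $j$. Both $\phi^j$ and $\phi_a$ vanish at the origin, so the residual is $o(1)\|(\eta,w)\|$. Now apply (14). ∎

*Proof of Lemma 5.* Let $F=F(b)$, and let $\mu'>0$ be a decay rate of both hops. Choose $0<\mu<\mu'$ smaller than $|\operatorname{Re}\lambda|$ for all eigenvalues $\lambda$ of $F$ off the imaginary axis. On $I_\tau=[t_*,\tau-t_*]$, use the weight
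$$\omega(t)=\exp\big(-\mu\operatorname{dist}(t,\partial I_\tau)\big).$$
Define $\mathcal G$ by integrating the stable modes from the left end, the unstable modes from the right end, and the center modes from the midpoint $\tau/2$.

The first two parts are bounded because $\omega(s)\le\omega(t)\mathrm e^{\mu|t-s|}$. For $s$ between $t$ and $\tau/2$ we have $\omega(s)=\omega(t)\mathrm e^{-\mu|t-s|}$, which dominates the polynomial growth of the center modes. So $\mathcal G$ is bounded independently of $\tau$ and $t_*$.

Take
$$(\tilde\eta,\tilde w)(t)=\beta(t-\tfrac\tau2)\,(\eta_1,w_1)(t)+\big(1-\beta(t-\tfrac\tau2)\big)\,(\eta_2,w_2)(t-\tau)$$
and $\Phi=\phi_b(\cdot,\tilde w(t))$. Fix $t_*$ so large that both timings equal $b$ on $I_\tau$ and that the derivative condition holds. The residual is supported in $[\tau/2-1,\tau/2]$ and is $O(\mathrm e^{-\mu'\tau/2})$, so its weighted norm tends to zero. Since $\int_{I_\tau}\omega\le2/\mu$, (14) gives a correction that tends to zero in $L^1$ and in $L^\infty$.

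Continue this solution backward to $W_1$ with the inputs of $H_1$, and forward to $W_2+\tau$ with the inputs of $H_2(\cdot-\tau)$. These continuations have fixed lengths, so the mismatches at both windows tend to zero. Mending in both windows gives $H_\tau$. ∎
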